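# A Short Proof of Current-State Differential Privacy for Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Koufogiannis and Pappas gave two mechanisms that keep the current state of a linear system differentially private: a Gaussian one for vector systems and a Laplace one for scalar systems with nonzero coefficients. We derive both guarantees from one observation: at each step, the new estimation error is independent of the correction made to the estimate. The proof needs no Kalman gain, Riccati equation, Schur complement, or likelihood of the response history. The current state is treated as a free parameter when the dynamics are invertible. Singular dynamics are covered in the Gaussian case, under a Gaussian prior consistent with the initial estimate. Two uses of the privacy inequality then show that the scalar mechanism is the most accurate Lipschitz-private mechanism with state-independent noise. Without the Lipschitz requirement, this optimality claim is false.**

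## I. Introduction

A system that keeps reporting on its state may need to hide where it is now, even when its earlier positions no longer matter. Koufogiannis and Pappas [1] expressed this requirement in terms of differential privacy [2], and met it by randomizing the input as well as the reports. Their paper has two main theorems. Theorem 3 turns any feasible point of a semidefinite program into a private Gaussian mechanism. Theorem 5 gives a private Laplace mechanism with optimal accuracy for a scalar system.

The two results are proved separately in [1]. The Gaussian proof, following [5], computes a Kalman filter with correlated noises, relaxes its Riccati equation, and takes a Schur complement. It asserts that the responses are a post-processing of the estimate, and it interprets slack in the relaxation as a more accurate estimate. The Laplace proof uses one induction for the noise marginals and another for the likelihood of all responses. It also imports distributional facts from [3] and a lower bound that [4] obtains by infinite-dimensional linear programming duality. We know of no later simplification of either proof.

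Here, one short induction reduces both privacy guarantees to an independence condition on a single time step. For the Gaussian mechanism, the matrix inequality of [1] says exactly that an independent error can be split off. For the Laplace mechanism, the condition follows from one product of characteristic functions. The lower bound comes from comparing half-lines. All of these steps are proved below, including those that [1] asserts or imports.

Several ingredients are due to others. The plan of reducing to a single noisy estimate is from [1], whose likelihood factorization is the density form of our independence statement. The closest argument is that of Andersson, Retschmeier, Nelson, and Pagh [6, Lemma 4.2]. Building on [3], they write earlier releases of *fixed* data as the most accurate release plus independent increments. We carry this idea to a moving, partially observed state by using innovations, as in classical filtering [7]. The Laplace identity we use is the well-known self-decomposability of that distribution [8]. We claim no novelty for the lower bound: see [4], the stochastic dominance result [9, Theorem 16], and the universal optimality result [10]. Our contribution is the common proof, including the reading of the matrix inequality as a decomposition of the noise.

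Section II fixes the model and the meaning of conditioning on the current state. Section III states the one-step criterion and the results, which keep their numbers from [1]. Section IV shows why assumptions are needed. The proofs are in the Appendix.

## II. Problem Formulation

### A. Time-varying Private Data

Starting at time $t_0\in\{0,1\}$, the state and the published responses obey

$$x_{t+1}=A_tx_t+BW_t,\qquad \hat y_t=Cx_t+V_t. \tag{1}$$

The system matrices are public, and the first response is $\hat y_1$. Besides the input noise $W_t$ and the sensor noise $V_t$, the mechanism keeps an internal noise $E_t$. We view it as the error of an estimate $\hat x_t=x_t+E_t$. Define

$$P_t=A_tE_t-BW_t,\qquad D_t=P_t-E_{t+1},\qquad J_t=CP_t-V_{t+1}.$$

Since $A_t\hat x_t=x_{t+1}+P_t$, we have

$$\hat x_{t+1}=A_t\hat x_t-D_t,\qquad \hat y_{t+1}=CA_t\hat x_t-J_t. \tag{2}$$

Thus $P_t$ is the prediction error, and $D_t$ and $J_t$ are the corrections to the predicted state and response.

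### B. Differential Privacy

**Definition 1.** *Let $\mathbb P_x$ be the law of the output of a mechanism with private input $x\in\mathbb R^n$. The mechanism is $(\epsilon,\delta)$-differentially private if, for all measurable $S$,*

$$\mathbb P_x(S)\le e^{\epsilon}\,\mathbb P_{x'}(S)+\delta\quad\text{whenever }\|x-x'\|_2\le1.$$

*It is $\epsilon$-Lipschitz private [4], [12] if $\mathbb P_x(S)\le e^{\epsilon\|x-x'\|_2}\,\mathbb P_{x'}(S)$ for all $S,x,x'$.*

Lipschitz privacy implies $\epsilon$-differential privacy, which is the case $\delta=0$.

Write $\ell_\epsilon(v)=\frac\epsilon2e^{-\epsilon|v|}$, and let $\mathcal Q$ be the standard normal tail function. For $\epsilon>0$ and $0<\delta<1$, put

$$\kappa(\epsilon,\delta)=\frac{2\epsilon}{K+\sqrt{K^2+2\epsilon}},\qquad K=\mathcal Q^{-1}(\delta).$$

The following facts are standard [2], [13]. We include their proof for completeness.

**Theorem 2 (Basic mechanisms).** *Let $U$ be independent of $E$, and let $\Phi$ be measurable. The mechanism $x\mapsto\Phi(x+E,U)$ is*

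- *$\epsilon$-Lipschitz private if $n=1$ and $E\sim\ell_\epsilon$;*
- *$(\epsilon,\delta)$-differentially private if $E\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\kappa^{-2}(\epsilon,\delta)I$.*

### C. Differentially Private State

The state is *private at time $t$* if Definition 1 holds for the law of $(\hat y_1,\dots,\hat y_t)$ given $x_t=x$. Because $x_t$ depends on the noise, this law requires a model of the initial state, which [1] leaves implicit. We treat two models.

**(F) Free state.** Every $A_t$ is invertible. Given $x_t=x$, the noises keep their prescribed joint law, and the earlier states are found by solving (1) backward. This amounts to a flat prior on the initial state. It is the convention used in the proof of [1, Theorem 5], which fixes $x_{t+1}$, substitutes $x_t=(x_{t+1}-w)/a_t$, and integrates $w$ against the law of $W_t$.

**(G) Gaussian prior.** The matrices $A_t$ are arbitrary, $t_0=0$, and the noises are jointly Gaussian with $\operatorname{Cov}(E_t)\succ0$. The initial state is $x_0=\hat x_0-E_0$, where $\hat x_0$ is Gaussian and independent of all noises. In particular, a zero-mean $E_0$ is a true least-squares error. The mean and covariance of $\hat x_0$ are arbitrary, so the prior can be as diffuse as desired. Conditioning on $x_t=x$ is ordinary Gaussian conditioning.

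## III. Linear Systems with Private State

Both guarantees rest on the following criterion. "Fresh" randomness is independent of everything drawn earlier.

**Lemma A.** *In model (F) or (G), suppose that at every step*

1. *$(W_t,V_{t+1},E_{t+1})$ is a function of $E_t$ and fresh randomness, and*
2. *$E_{t+1}$ is independent of $(D_t,J_t)$.*

*Then for each $t$ there are a map $\Phi$ and a random vector $U$ independent of $E_t$ with the following property. For every $x$, the law of*

$$O_t=(\hat x_{t_0},\hat y_{t_0+1},\dots,\hat y_t)$$

*given $x_t=x$ is the law of $\Phi(x+E_t,U)$.*

### A. Gaussian Noise and $(\epsilon,\delta)$-Differential Privacy

Let $A_t=A$ and $t_0=0$, and fix a finite horizon $T$. The constraints of the program in [1] are, for $0\le t<T$,

$$\Lambda_t:=\begin{bmatrix}\mathbf\Sigma_t&0&\mathbf X_t\\0&\mathbf W_t&\mathbf Y_t\\\mathbf X_t^\top&\mathbf Y_t^\top&\mathbf Z_t\end{bmatrix}\succeq0, \tag{3a}$$

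$$\Gamma_t:=\begin{bmatrix}M_t-\mathbf\Sigma_{t+1}&N_t+M_tC^\top\\N_t^\top+CM_t&CM_tC^\top+\mathbf Z_t+CN_t+N_t^\top C^\top\end{bmatrix}\succeq0, \tag{3b}$$

$$\mathbf\Sigma_{t+1}\succeq\kappa^{-2}(\epsilon_{t+1},\delta_{t+1})\,I, \tag{3c}$$

where $M_t=A\mathbf\Sigma_tA^\top+B\mathbf W_tB^\top$ and $N_t=B\mathbf Y_t-A\mathbf X_t$.

A *realization* of these matrices is a zero-mean jointly Gaussian noise process such that:

- it is generated as in condition 1 of Lemma A;
- $E_t$ has covariance $\mathbf\Sigma_t$, and $(E_t,W_t,V_{t+1})$ has covariance $\Lambda_t$;
- $E_{t+1}$ is uncorrelated with $(D_t,J_t)$.

This describes the mechanism of [1], in which $E_t$ is a least-squares error. The last requirement is the orthogonality principle, since (2) expresses $D_t$ and $J_t$ through quantities known to the estimator. When the relaxed Riccati inequality has slack, [1] appeals to a more accurate estimator without giving its update. We therefore prove existence as well.

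**Theorem 3.** *Any matrices satisfying (3a)–(3c) have a realization. For every realization and every $1\le t\le T$, the state $x_t$ is $(\epsilon_t,\delta_t)$-differentially private at time $t$. This holds in model (F) if $A$ is invertible, and in model (G) for every $A$.*

The covariance of $J_t$, which is inverted in [1], may be singular here. The same viewpoint also gives the feasibility result of [1].

**Proposition 4.** *If $[A\ \ B]$ has full row rank, then (3a)–(3c) are feasible.*

### B. Laplace Noise and $\epsilon$-Differential Privacy

Now let $t_0=1$ and consider

$$x_{t+1}=a_tx_t+W_t,\qquad\hat y_t=x_t+V_t,$$

over a finite or infinite horizon. As in the proof in [1], we take $a_t\ne0$. For $0<\alpha\le\beta$, put $p=\alpha^2/\beta^2$ and define

$$\nu_{\alpha,\beta}(dw)=p\,\boldsymbol\delta_0(dw)+(1-p)\,\ell_\alpha(w)\,dw,$$

$$k_{\alpha,\beta}(dv\mid u)=\frac{p\,\ell_\beta(u)\,\boldsymbol\delta_u(dv)+(1-p)\,\ell_\alpha(u-v)\,\ell_\beta(v)\,dv}{\ell_\alpha(u)},$$

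where $\boldsymbol\delta_u$ is the unit mass at $u$. These are the distributions written $\ell_{\alpha|\beta}$ and $\ell_{\beta|\alpha}$ in [1].

**Theorem 5.** *Let $\epsilon_t>0$ and $a_t\neq0$ be arbitrary, and put $\gamma_t=\epsilon_t/|a_t|$. Draw $V_1\sim\ell_{\epsilon_1}$. For $t\ge1$, use fresh randomness as follows:*

- *if $\gamma_t>\epsilon_{t+1}$, draw $W_t\sim\nu_{\epsilon_{t+1},\gamma_t}$ and set $V_{t+1}=a_tV_t-W_t$;*
- *if $\gamma_t\le\epsilon_{t+1}$, set $W_t=0$ and draw $V_{t+1}\sim k_{\gamma_t,\epsilon_{t+1}}(\cdot\mid a_tV_t)$.*

*Then the following hold in model (F) at every time $t$.*

1. *The state $x_t$ is $\epsilon_t$-Lipschitz private, and hence $\epsilon_t$-differentially private.*
2. *We have $\mathbb EV_t^2=2/\epsilon_t^2$. No state-independent noise process that makes $x_t$ $\epsilon_t$-Lipschitz private has smaller $\mathbb EV_t^2$.*

*In particular, for every finite $T$, the cost $C_T=\frac1T\sum_{t=1}^T\mathbb EV_t^2$ attains its minimum over this class, which is $\frac1T\sum_{t=1}^T2/\epsilon_t^2$.*

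The statement in [1] does not mention Lipschitz privacy. Our comparison class is that of the lower bound [4, Theorem 6] cited in its proof. The first example below shows that the claim fails for ordinary differential privacy.

## IV. Discussion and Future Work

In both mechanisms, the response history is a post-processing of one noisy copy of the current state. Three examples explain the assumptions.

*Optimality needs Lipschitz privacy.* This is known from the staircase mechanisms of [11], and is noted in [3], [4]. For a concrete case, take $T=1$ and $\epsilon_1=\ln2$. Give $V_1$ the density $\frac13 2^{-|j|}$ on $[j-\frac12,j+\frac12)$ for each $j\in\mathbb Z$. A shift of at most $1$ changes this density by a factor of at most $2$, so the mechanism is $\epsilon_1$-differentially private. However, $\mathbb EV_1^2=49/12<2/(\ln2)^2$.

*The scalar coefficients must be nonzero.* If $a_1=0$, the limiting form of the rule gives $x_2=W_1=-V_2\sim\ell_{\epsilon_2}$. Take $a_2=1$ and $\epsilon_3>\epsilon_2$, so that $x_3=-V_2$. Given $x_3=x$, the response $\hat y_3$ has density

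$$(1-\epsilon_2^2/\epsilon_3^2)\,\ell_{\epsilon_2}(y)\,\ell_{\epsilon_3}(y-x)/\ell_{\epsilon_2}(x)\qquad\text{on }y\neq0.$$

Moving from $x=0$ to $x=1$ multiplies the probability of $\{\hat y_3>1\}$ by $e^{\epsilon_2+\epsilon_3}>e^{\epsilon_3}$.

*The initial state must be uncertain.* Take $A=B=C=T=1$, $\mathbf X_0=0$, $\mathbf\Sigma_0=\mathbf W_0=\mathbf Y_0=\mathbf Z_0=5\kappa^{-2}$, and $\mathbf\Sigma_1=\kappa^{-2}$. Constraints (3a)–(3c) hold. But $V_1=W_0$, so $\hat y_1=2x_1-x_0$ reveals $x_1$ to anyone who knows $x_0$.

In model (F), Lemma A makes no assumption about the shape of the noise. A natural next question is which non-Gaussian vector noises admit the same one-step decomposition.

## Appendix

*Proof of Theorem 2.* By conditioning on $U$ and taking preimages under $\Phi(\cdot,U)$, it suffices to treat $x+E$. The Laplace case follows from $\ell_\epsilon(z-x)\le e^{\epsilon|x-x'|}\ell_\epsilon(z-x')$.

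In the Gaussian case, let $h=x-x'$ with $0<\|h\|_2\le1$, and put $s=(h^\top\Sigma^{-1}h)^{1/2}\le\kappa$. The log-ratio of the two output densities at $x+E$ is $h^\top\Sigma^{-1}E+s^2/2$. It exceeds $\epsilon$ with probability

$$\mathcal Q(\epsilon/s-s/2)\le\mathcal Q(\epsilon/\kappa-\kappa/2)=\mathcal Q(K)=\delta.$$

Outside this event the density ratio is at most $e^\epsilon$. □

*Proof of Lemma A.* Let $H_t=(D_s,J_s)_{t_0\le s<t}$ list the past corrections. We claim that $E_t$ is independent of $H_t$. This is trivial at $t_0$. If it holds at $t$, then condition 1 makes $(E_{t+1},D_t,J_t)$ independent of $H_t$. By condition 2, the three objects $E_{t+1}$, $(D_t,J_t)$, and $H_t$ are then mutually independent, which proves the claim at $t+1$.

*Model (F).* Solving (2) backward expresses $O_t$ as a fixed function of $\hat x_t=x+E_t$ and $H_t$. Take $U=H_t$.

*Model (G).* Solving (2) forward expresses $(O_t,\hat x_t)$ as a function of $(\hat x_0,H_t)$, so this pair is independent of $E_t$. In particular, $x_t=\hat x_t-E_t$ has invertible covariance. Put $L=\operatorname{Cov}(O_t,x_t)\operatorname{Cov}(x_t)^{-1}$. Then $O_t-Lx_t$ is uncorrelated with $x_t$, and hence independent of it. The law of $O_t$ given $x_t=x$ is therefore the unconditional law of

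$$Lx+(O_t-Lx_t)=L(x+E_t)+(O_t-L\hat x_t).$$

Take $U=O_t-L\hat x_t$. □

*Proof of Theorem 3.* Draw $E_0\sim\mathcal N(0,\mathbf\Sigma_0)$. Given $E_t\sim\mathcal N(0,\mathbf\Sigma_t)$, constraint (3a) lets us draw $(W_t,V_{t+1})$ from its conditional law under $\mathcal N(0,\Lambda_t)$. Then $\operatorname{Cov}(P_t)=M_t$ and $\operatorname{Cov}(P_t,V_{t+1})=-N_t$. Since $J_t=CP_t-V_{t+1}$,

$$\operatorname{Cov}\begin{pmatrix}P_t\\J_t\end{pmatrix}=\begin{bmatrix}\mathbf\Sigma_{t+1}&0\\0&0\end{bmatrix}+\Gamma_t. \tag{4}$$

By (3b), the pair $(P_t,J_t)$ thus has the law of $(E'+D',J')$, where $E'\sim\mathcal N(0,\mathbf\Sigma_{t+1})$ is independent of $(D',J')\sim\mathcal N(0,\Gamma_t)$. Draw $E_{t+1}$ from the conditional law of $E'$ given $(E'+D',J')=(P_t,J_t)$. Then $(E_{t+1},D_t,J_t)$ has the law of $(E',D',J')$. Each draw is a linear function of earlier variables plus fresh Gaussian noise, so the process is jointly Gaussian and is a realization.

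Every realization satisfies both conditions of Lemma A, because uncorrelated jointly Gaussian vectors are independent. Privacy follows from Lemma A, constraint (3c), and Theorem 2. □

*Proof of Proposition 4.* Let $E_0,W_0,W_1,\dots$ be independent with law $\mathcal N(0,cI)$. Set $E_{t+1}=P_t$ and $V_{t+1}=CP_t$. The covariances of this process satisfy (3a), and (4) gives $\Gamma_t=0$. By induction,

$$\mathbf\Sigma_{t+1}=[A\ \ B]\operatorname{diag}(\mathbf\Sigma_t,cI)\,[A\ \ B]^\top$$

is positive definite and proportional to $c$. Since $T$ is finite, (3c) holds for large $c$. □

*Proof of Theorem 5.* Let $V\sim\ell_\beta$ and $D\sim\nu_{\alpha,\beta}$ be independent. The characteristic function of $V\pm D$ is

$$\frac{\beta^2}{\beta^2+\omega^2}\left(p+(1-p)\frac{\alpha^2}{\alpha^2+\omega^2}\right)=\frac{\alpha^2}{\alpha^2+\omega^2}, \tag{5}$$

so $V\pm D\sim\ell_\alpha$. By the definition of $k_{\alpha,\beta}$, the pair $(V+D,V)$ has law $\ell_\alpha(u)\,du\;k_{\alpha,\beta}(dv\mid u)$. Hence $k_{\alpha,\beta}(\cdot\mid u)$ is the law of $V$ given $V+D=u$.

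*Privacy.* Take $E_t=V_t$. Then $\hat x_t=\hat y_t$, condition 1 of Lemma A holds, and

$$J_t=D_t=a_tV_t-W_t-V_{t+1}.$$

Suppose $V_t\sim\ell_{\epsilon_t}$, as is true for $t=1$. Then $a_tV_t\sim\ell_{\gamma_t}$, and there are two cases.

- If $\gamma_t>\epsilon_{t+1}$, then $D_t=0$, and $V_{t+1}\sim\ell_{\epsilon_{t+1}}$ by (5).
- If $\gamma_t\le\epsilon_{t+1}$, then $(a_tV_t,V_{t+1})$ has the law of $(V+D,V)$ with $(\alpha,\beta)=(\gamma_t,\epsilon_{t+1})$. So $(V_{t+1},D_t)$ has the law of $(V,D)$.

In both cases $V_{t+1}\sim\ell_{\epsilon_{t+1}}$, and it is independent of $D_t$. Lemma A and Theorem 2 now give the first assertion. We also obtain $\mathbb EV_t^2=2/\epsilon_t^2$.

*Optimality.* Consider any state-independent noise for which $\hat y_t=x+V_t$ is $\epsilon_t$-Lipschitz private, and let $r>0$. Compare the states $0$ and $-r$ on the event $\{\hat y_t>0\}$, and the states $0$ and $r$ on its complement:

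$$\mathbb P(V_t>r)\ge e^{-\epsilon_tr}\,\mathbb P(V_t>0),\qquad\mathbb P(V_t\le-r)\ge e^{-\epsilon_tr}\,\mathbb P(V_t\le0).$$

Adding these gives $\mathbb P(|V_t|\ge r)\ge e^{-\epsilon_tr}$. Therefore

$$\mathbb EV_t^2=\int_0^\infty2r\,\mathbb P(|V_t|\ge r)\,dr\ \ge\ \int_0^\infty2re^{-\epsilon_tr}\,dr=\frac2{\epsilon_t^2}.\qquad\square$$
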